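# INFERENCE FOR ERGODIC MCKEAN-VLASOV STOCHASTIC DIFFERENTIAL EQUATIONS WITH UNSPECIFIED INTERACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One stationary path of a scalar McKean-Vlasov equation is recorded up to time $2T$. When the potential and the interaction are both parametric, Genon-Catalot and Larédo estimate them at rate $\sqrt T$ with an approximate likelihood. We ask what is lost if the interaction is not modelled at all. We maximize their contrast, without penalty or sieve, over all odd measurable interactions below a polynomial envelope. If the potential is analytic and the drift grows like $|x|^{p-1}$, the resulting drift estimator has quadratic risk $O((\log T)^{1+1/p}/T)$. For even $p$, we prove that this is the exact minimax rate, even among smooth convex interactions arbitrarily close to a polynomial one. Then, we show that the parameter of a polynomial potential is either not identifiable, or estimated at rate $\sqrt T$ by an explicit asymptotically normal estimator. For the family of even polynomial potentials, the second case occurs exactly when the invariant distribution has a nonzero mean.

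**MSC2020 subject classifications:** 60J60, 62G05, 62G20, 62M05.

**Keywords and phrases:** McKean-Vlasov equations, Invariant density, Approximate likelihood, Minimax rate, Semiparametric inference, Symmetry breaking.

## 1. INTRODUCTION

McKean-Vlasov stochastic differential equations (SDEs) describe a typical member of a large population of weakly interacting diffusions ([17], [20]). Their statistical study rests either on the observation of many particles (see *e.g.* [14], [9], [3], [1]) or on one long trajectory (see *e.g.* [10], [11], [19]). We work in the second setting, with the equation

$$dX_t=-b(\alpha,X_t)\,dt-\int\Phi(X_t-y)\,\mu_t(dy)\,dt+\sqrt2\,dB_t,\qquad \mu_t=\mathcal L(X_t),\tag{1}$$

where the interaction $\Phi$ is odd. A constant diffusion coefficient can be read off a continuous record, and a change of time makes it $\sqrt2$. In stationary regime $\mu_t$ has a fixed density $\pi$, and $(X_t)$ is an ergodic diffusion with drift

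$$S=-b(\alpha,\cdot)-\Phi\star\pi=\pi'/\pi.\tag{2}$$

Genon-Catalot and Larédo [10] let $\Phi$ depend on finitely many parameters. They estimate $\pi$ on $[0,T]$, insert the result in the likelihood of the path on $[T,2T]$, and obtain asymptotically normal estimators. Their contrast has a special feature: it is a concave quadratic function of $\Phi$, which makes sense even when $\Phi$ is merely measurable. The parametric family is therefore not needed to define the estimator. Our question is: *what is lost when this family is removed?*

One expects a heavy loss. The drift of an ordinary diffusion with smoothness $s$ is estimated with quadratic risk $T^{-2s/(2s+1)}$ ([13], [16]), and we assume no smoothness on $\Phi$. Moreover, an arbitrary potential and an arbitrary interaction cannot be separated ([19], Proposition 3.4). The loss turns out to be very small.

- **For the drift, it is a power of $\log T$.** The unpenalized maximizer of the contrast has risk $O((\log T)^{1+1/p}/T)$ when the forces grow like $|x|^{p-1}$ (Theorem 1).
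- **This power is exact** for every even $p$, already under the convexity assumptions of [10] and with a known potential (Theorem 2).
- **For a polynomial potential, there is no loss of rate unless identifiability itself is lost.** We give a necessary and sufficient condition and an explicit $\sqrt T$-normal estimator (Theorem 3).

Along the way, we show that the two limit contrasts $K$ and $\widetilde K$ of [10], which are compared there only on examples, are equivalent under convexity (Proposition 3).

The closest nonparametric works aim at $\Phi$ itself, which is a deconvolution problem. In [3] and [1], many particles are observed at one large time, and the nonparametric part of $\Phi$ is assumed to decay at infinity. This decay is used to separate it from the parametric part, and the rates obtained for both parts are slower than the parametric one. In [19], one trajectory is observed, the potential is known and $\Phi$ is expanded on orthogonal polynomials.

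The smoothing effect of (2) has been noticed before. Smoothness of $\pi$ is proved in [3], exponential decay of its Fourier transform is obtained in [1] for a class of non-smooth interactions, and a dynamical version appears in [18]. We need a form of it that is uniform over unbounded measurable interactions. We get it by the method of majorants, as is done for solitary waves [6]. Nearly parametric rates are also familiar for mixtures of a fixed analytic kernel [12]. Here the kernel $\pi$ is unknown and is produced by the function $\Phi$ with which it is convolved. This is the main obstacle for the lower bound, which requires an explicit solution of (2) that is as rough as the equation allows. To our knowledge, the minimax rate and the estimator of the potential are new.

Section 2 contains the assumptions and the properties of the invariant density. The three theorems are stated in Section 3 and illustrated in Section 4. Section 5 isolates the two lemmas behind Theorems 1 and 2, and Section 6 discusses the scope of the results. Section 7 lists the classical facts that we use. Proofs are gathered in Sections 8 to 10.

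## 2. ASSUMPTIONS AND PRELIMINARIES

Set $\langle x\rangle=1+|x|$, so that $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$. Write $\|f\|_\pi^2=\int f^2\pi$ and $\mathcal F\pi(\xi)=\int e^{-i\xi x}\pi(x)dx$. Fix real numbers $p\ge2$, $\ell\ge p-1$ and $\lambda,M>0$.

- **[H1]** $b(\alpha,x)=b_0(x)+\sum_{j=1}^d\alpha_jb_j(x)$, where $d\ge0$ and $\alpha$ lies in a compact convex set $\Theta_\alpha$. The $b_j$ are known and satisfy $|b_j^{(n)}(x)|\le M^{n+1}n!\,\langle x\rangle^\ell$ for all $n\ge0$.
- **[H2]** $\Phi$ is measurable and odd, and $|\Phi(x)|\le M\langle x\rangle^\ell$.
- **[H3]** $\pi$ is a positive $C^1$ probability density with a finite moment of order $\ell$. It solves (2), and $\operatorname{sgn}(x)S(x)\le M-\lambda|x|^{p-1}$.

Let $\Theta$ be the set of pairs $\theta=(\alpha,\Phi)$ satisfying [H1]-[H2], and $\mathcal M$ the set of triples $\vartheta=(\alpha,\Phi,\pi)$ satisfying [H1]-[H3]. Under $\mathbb P_\vartheta$, the observation is the stationary solution of $dX_t=S(X_t)dt+\sqrt2\,dB_t$, which solves (1). Unless otherwise stated, the positive constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are uniform over $\mathcal M$ and do not depend on $T$.

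Polynomials of degree at most $\ell$ satisfy [H1] when $M$ is large. Every model of [10] whose potential term satisfies [H1] belongs to some $\mathcal M$ with $p=2$. We require neither convexity nor uniqueness of the invariant density, which is why $\pi$ is part of the triple.

**Proposition 1.** *On $\mathcal M$, $\pi$ is uniformly bounded below on each compact set, and*

$$|S(x)|\lesssim\langle x\rangle^\ell,\qquad \pi(x)\lesssim e^{-c|x|^p}.\tag{3}$$

**Proposition 2.** *Let $\gamma=\max(1,\ell/p)$. On $\mathcal M$, $\pi$ is $C^\infty$ and $\int|\pi^{(n)}|\le(Cn^\gamma)^n$ for all $n\ge1$. Consequently,*

$$|\mathcal F\pi(\xi)|\lesssim\exp(-c|\xi|^{1/\gamma}).\tag{4}$$

*If $-\log\pi$ is a polynomial of degree $p$, then, with constants depending on $\pi$,*

$$|\mathcal F\pi(\xi)|+|(\mathcal F\pi)'(\xi)|\lesssim\exp(-c|\xi|^{p/(p-1)}).\tag{5}$$

For $\ell\le p$, the density is thus analytic in a fixed strip, however irregular $\Phi$ may be.

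Given $\vartheta$ and a second triple $\bar\vartheta=(\bar\theta,\bar\pi)$ with drift $\bar S$, set $\Delta=b(\bar\alpha,\cdot)-b(\alpha,\cdot)+(\bar\Phi-\Phi)\star\pi$. The two contrasts of [10] are

$$K(\vartheta,\bar\vartheta)=\|\bar S-S\|_\pi^2,\qquad \widetilde K(\vartheta,\bar\theta)=\|\Delta\|_\pi^2.$$

Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Proposition 3.** *Let $\vartheta,\bar\vartheta\in\mathcal M$, with $\bar\Phi\in C^1$ and $0\le\bar\Phi'\le M\langle\cdot\rangle^\ell$. Assume one of the following:*

*(a) $\partial_xb(\bar\alpha,\cdot)\ge\lambda$;*

*(b) $\partial_xb(\bar\alpha,\cdot)\ge0$, $\bar\Phi'\ge\lambda$, and $\pi,\bar\pi$ have the same mean.*

*Then $\lambda^2\mathcal W_2^2(\pi,\bar\pi)\le\min(K,\widetilde K)$ and*

$$|S(x)-\bar S(x)-\Delta(x)|\lesssim\langle x\rangle^\ell\,\mathcal W_2(\pi,\bar\pi).\tag{6}$$

*In particular, $K(\vartheta,\bar\vartheta)\asymp\widetilde K(\vartheta,\bar\theta)$.*

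## 3. ESTIMATION RESULTS

The law of the observation depends on $\vartheta$ only through $S$, and $K/4$ is the Kullback information per unit time. We therefore use the loss $\|\cdot\|_\pi^2$ on the drift. The function $\Phi$ need not be identifiable: if $\mathcal F\pi(\xi)=0$, adding $\sin(\xi x)$ to it changes nothing. Throughout, $T\ge3$.

### 3.1. Maximum contrast estimator over all interactions

Let $L_T$ be the occupation density, defined by $T^{-1}\int_0^Tf(X_t)dt=\int fL_T$. Let $G$ be a $C^1$ probability density supported in $[-1,1]$, let $0<h\le T^{-1/2}$, and set

$$\widehat\pi_T(x)=\frac1{Th}\int_0^TG\Big(\frac{x-X_t}h\Big)dt.$$

We use a pointwise and uniform version of the weighted risk bound of [10].

**Proposition 4.** *On $\mathcal M$, for all $x$,*

$$\mathbb E(L_T(x)-\pi(x))^2\lesssim\frac{\pi(x)}{T\langle x\rangle^{p-1}},\qquad \mathbb E(\widehat\pi_T(x)-\pi(x))^2\lesssim\frac{e^{-c|x|^p}}T.\tag{7}$$

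For $\theta\in\Theta$, put $\widehat S(\theta,\cdot)=-b(\alpha,\cdot)-\Phi\star\widehat\pi_T$. Up to a constant factor, the contrast of [10] is

$$\Lambda_T(\theta)=\int_T^{2T}\widehat S(\theta,X_t)\,dX_t-\frac12\int_T^{2T}\widehat S^2(\theta,X_t)\,dt.$$

Each $\widehat S(\theta,\cdot)$ is $C^1$, so Itô's formula defines $\Lambda_T$ pathwise for all $\theta$ at once. Give $\Phi/\langle\cdot\rangle^\ell$ the weak-$*$ topology of $\mathbb L^\infty$. Then $\Theta$ is convex, compact and metrizable, and $\Lambda_T$ is concave and continuous. Measurable maximizers therefore exist. Choose any of them:

$$\widehat\theta_T=(\widehat\alpha_T,\widehat\Phi_T)\in\arg\max_{\Theta}\Lambda_T,\qquad \widehat S_T=\widehat S(\widehat\theta_T,\cdot).$$

**Theorem 1.** *Let $\kappa=\max(p+1,\,2\ell-p+2)/p$. Then*

$$\sup_{\vartheta\in\mathcal M}\mathbb E_\vartheta\Big[\|\widehat S_T-S\|_\pi^2+\widetilde K(\vartheta,\widehat\theta_T)\Big]\lesssim\frac{(\log T)^\kappa}T.$$

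*If $\ell=p-1$, this bound is $(\log T)^{1+1/p}/T$. In that case, the expectation is $O(\log T/T)$ at each $\vartheta$ for which $b(\alpha,\cdot)$ and $\Phi$ are polynomials.*

When $\ell=p-1$, the exponent has a simple meaning. The path visits an interval of length $(\log T)^{1/p}$, and by (4) only frequencies of $\Phi$ below $C\log T$ leave a trace in the drift. The product of the two is the effective number of parameters.

### 3.2. Minimax lower bound

Let $p$ be even and $\ell=p-1$. Let $b$ and $\Phi_0$ be odd polynomials such that $\max(\deg b,\deg\Phi_0)=p-1$, $\Phi_0'>0$ on $\mathbb R$, and either $b\equiv0$ or $b'>0$ on $\mathbb R$. The potential term $b$ is known.

For an integer $m\ge1$ and $\rho>0$, let $\mathcal V(m,\rho)$ be the set of functions $\Phi=\Phi_0+Q+\phi$, where

- $Q$ is an odd polynomial of degree less than $\deg\Phi_0$, with coefficients in $[-\rho,\rho]$;
- $\phi$ is odd and $C^m$, with $\|\phi\|_{C^m}:=\max_{j\le m}\sup|\phi^{(j)}|\le\rho$.

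We take $\rho$ small enough that $\Phi'\ge\Phi_0'/2$ on $\mathcal V(m,\rho)$. Each such $\Phi$ then has a unique even invariant density $\pi_\Phi$, by (A5) of Section 7. Its drift $S_\Phi$ vanishes at $0$, and since $\pi_\Phi$ is even, $-S_\Phi'=b'+\Phi'\star\pi_\Phi\gtrsim\langle x\rangle^{p-2}$. All these models thus lie in one class $\mathcal M$, with $M$ large and $\lambda$ small, and any two of them satisfy Proposition 3(b).

**Theorem 2.** *For every $m\ge1$ and every sufficiently small $\rho>0$,*

$$\liminf_{T\to\infty}\ \frac T{(\log T)^{1+1/p}}\ \inf_{\widetilde S}\ \sup_{\Phi\in\mathcal V(m,\rho)}\mathbb E_\Phi\|\widetilde S-S_\Phi\|^2_{\pi_\Phi}>0,$$

*where the infimum is over all estimators based on $(X_t,\,t\le2T)$.*

Hence $(\log T)^{1+1/p}/T$ is the minimax rate both on $\mathcal V(m,\rho)$ and on $\mathcal M$. Knowing that $\Phi$ is increasing and has any prescribed finite number of derivatives does not improve it.

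### 3.3. Estimation of the potential

Assume now $d\ge1$ and $\ell<p$. Let $V(\alpha,\cdot)$, $V_j$ and $W$ be the primitives of $b(\alpha,\cdot)$, $b_j$ and $\Phi$ that vanish at $0$. Set $D_sf(x)=f(x-s)-f(x+s)$.

If $Y,Y'$ are independent with density $\pi$, then $Y-Y'$ is symmetric. Since $W$ is even,

$$\int D_s\pi\,(W\star\pi)=\mathbb E\,[W(Y-Y'+s)-W(Y-Y'-s)]=0.\tag{8}$$

By (2), $V(\alpha,\cdot)+\log\pi+W\star\pi$ is constant. Therefore,

$$\int D_s\pi(x)\,[V(\alpha,x)+\log\pi(x)]\,dx=0\qquad\text{for all }s.\tag{9}$$

The interaction has disappeared from (9). The derivative of this identity at $s=0$ is the relation $\int b\pi=0$ used in Example 2 of [10]. We use the whole family, and define

$$H_T(\alpha,s)=\int D_sL_T(x)\Big[V(\alpha,x)+\log\Big(L_T(x)+\frac1T\Big)\Big]dx,\qquad \widetilde\alpha_T\in\arg\min_{\alpha\in\mathbb R^d}\int_0^1H_T^2(\alpha,s)\,ds.$$

This is a linear least squares problem. It needs no splitting of the sample, so $T$ may be replaced by $2T$. Set

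$$u_j(s)=\mathbb E\,[V_j(X_0+s)-V_j(X_0-s)],\qquad u=(u_1,\dots,u_d)^\top,$$

and consider the condition

- **[S]** The functions $u_1,\dots,u_d$ are linearly independent on $[0,1]$.

**Theorem 3.** *Let $\vartheta\in\mathcal M$ and $\ell<p$.*

*(1) Under [S], $\sqrt T(\widetilde\alpha_T-\alpha)$ converges in distribution to $\mathcal N_d(0,\Sigma)$, where*

$$\Sigma=2\int\frac1{\pi(x)}\Big(\int_{-\infty}^x\psi\pi\Big)\Big(\int_{-\infty}^x\psi\pi\Big)^{\!\top}dx,$$

$$\psi=\Big(\int_0^1uu^\top\Big)^{-1}\int_0^1u(s)\psi_s\,ds,\qquad \psi_s=\frac{D_s\pi}\pi+D_s(W\star\pi).$$

*(2) Suppose that $b_1,\dots,b_d$ are polynomials and that [S] fails. Then there exist $z\in\mathbb R^d\setminus\{0\}$ and an odd polynomial $Q$ of degree at most $\ell$ such that the triples $(\alpha+tz,\Phi-tQ,\pi)$, $t\in\mathbb R$, all have the same drift.*

In case (2), these triples belong to $\mathcal M$ for small $t$ if $\alpha$ is interior to $\Theta_\alpha$ and $\sup|\Phi|/\langle\cdot\rangle^\ell<M$. The parameter $\alpha$ is then not identifiable.

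**Corollary 1.** *Let $b_j(x)=x^{2j-1}$ for $1\le j\le d$. Then [S] holds if and only if $\mathbb EX_0\ne0$.*

## 4. EXAMPLES

**Example 1.** Take $b(\alpha,x)=\alpha x$ and $\Phi(x)=\beta x$ with $\alpha,\beta>0$, so that $p=2$ and $\ell=1$. At this Ornstein-Uhlenbeck model, $\widehat S_T$ has risk $O(\log T/T)$. On each neighbourhood $\mathcal V(m,\rho)$, the minimax rate is $(\log T)^{3/2}/T$. The mean is zero and $\alpha$ is not identifiable, in agreement with [10].

**Example 2.** Take $b\equiv0$ and $\Phi(x)=\beta_1x+\beta_3x^3+\phi(x)$, where $\beta_1,\beta_3>0$ and $\phi$ is any bounded odd measurable function. An even solution of (2) satisfies $\operatorname{sgn}(x)S(x)\le\|\phi\|_\infty-\beta_3|x|^3$, so that $p=4$ and $\ell=3$. The rate is $(\log T)^{5/4}/T$. For $\phi=0$, which is the model studied in [10] and [11], the same estimator achieves $\log T/T$.

**Example 3.** Take $b(\alpha,x)=\alpha(x^3+x-1)$ with $\alpha>0$, and suppose that the true interaction is $\beta x$ with $\beta\ge0$. The coefficient of $s^3$ in $u_1$ is $2\,\mathbb EX_0$. If it vanished, $\pi$ would be $e^{\alpha x}$ times an even function and would have a positive mean, a contradiction. So [S] holds. The rate $\sqrt T$ obtained for $\alpha$ in [10] is therefore kept when the form of the interaction is unknown.

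**Example 4.** Take $b(\alpha,x)=\alpha_1x+\alpha_2x^3$ with $\alpha_2>0$. Then

$$u_1(s)=2s\,\mathbb EX_0,\qquad u_2(s)=2s\,\mathbb EX_0^3+2s^3\,\mathbb EX_0.$$

With a double well and a linear attraction, this is Dawson's model [8]. In its ordered phase it has one even and two non-centred invariant densities. Under either non-centred one, $(\alpha_1,\alpha_2)$ is estimated at rate $\sqrt T$ with no model for $\Phi$. Under the even one, $u\equiv0$ and $\alpha$ is not identifiable. Symmetry breaking is thus what separates the potential from the interaction.

## 5. MAIN LEMMAS

The first lemma reduces Theorem 1 to the approximation of the translates of $\pi$. The space $E$ appears only in the analysis.

**Lemma 1.** *Let $E$ be a finite-dimensional space of $C^1$ functions with polynomial growth, containing $b_1,\dots,b_d$. Set*

$$\delta(E)=\int\langle s\rangle^\ell\inf_{f\in E}\|\pi(\cdot-s)-f\|_\pi\,ds.$$

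*Then, uniformly in $E$ and $\vartheta\in\mathcal M$,*

$$\mathbb E\Big[\|\widehat S_T-S\|_\pi^2+\widetilde K(\vartheta,\widehat\theta_T)\Big]\lesssim\frac{\dim E}T+\frac{\delta(E)}{\sqrt T}+\frac{(\log T)^{(2\ell-p+2)/p}}T.$$

By (5), polynomial models are too smooth to yield Theorem 2. The second lemma shows that the exponential decay in (4) is attained arbitrarily close to each of them.

**Lemma 2.** *In the setting of Section 3.2, there exist $\Phi_*\in\mathcal V(m,\rho/2)$, $\omega>2$ and $r,\zeta_0\in(0,1)$ such that the even invariant density of $\Phi_*$ is*

$$\pi_*(x)=\frac1Z\,\frac{\pi_{\Phi_0}(x)}{|1-re^{i\omega x}|^{2m+6}},\tag{10}$$

*with $Z$ the normalizing constant, and*

$$|\mathcal F\pi_*(k\omega+\zeta)|\ge r^k/4\qquad\text{for all integers }k\ge1\text{ and all }|\zeta|\le\zeta_0.$$

## 6. CONCLUDING REMARKS

The contrast of [10] needs no model for the interaction, because the self-consistency equation supplies the regularity that a statistician usually has to assume. The oddness of $\Phi$ supplies, in addition, enough exact relations to estimate the potential at the parametric rate whenever [S] holds.

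Some regularity of the potential is essential to our argument: the Fourier transform of $\pi$ may decay only polynomially when the potential is not smooth [1]. We have proved optimality in Theorem 1 for even $p$ and $\ell=p-1$, and we do not claim it for arbitrary $(p,\ell)$. Nor do we claim that $\Sigma$ is the smallest possible asymptotic variance.

## 7. APPENDIX

The following classical facts concern the stationary diffusions of Section 2, which are ergodic and reversible.

**(A1)** The occupation density $L_T$ has a continuous, compactly supported version, and $\mathbb EL_T(x)=\pi(x)$ ([16]).

**(A2)** For $f\in\mathbb L^2(\pi)$, set $f_c=f-\int f\pi$ and $v(f)=\int\pi^{-1}(y)\big(\int_{-\infty}^yf_c\pi\big)^2dy$. If $v(f)<\infty$, then $T^{-1/2}\int_0^Tf_c(X_t)dt$ has variance at most $2v(f)$ and converges in distribution to $\mathcal N(0,2v(f))$ ([15], [16]). The variance bound holds because, by reversibility, the autocovariance of $f(X_t)$ is nonnegative, and its integral over $[0,\infty)$ is $v(f)$.

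**(A3)** By Girsanov's theorem, the Kullback divergence on $[0,2T]$ is

$$\mathrm{KL}(\mathbb P_\vartheta|\mathbb P_{\bar\vartheta})=\mathrm{KL}(\pi|\bar\pi)+\tfrac T2K(\vartheta,\bar\vartheta).$$

If $\bar S'\le-\lambda$, the logarithmic Sobolev inequality gives $\mathrm{KL}(\pi|\bar\pi)\le K(\vartheta,\bar\vartheta)/(2\lambda)$ ([2]).

**(A4)** (Fano, see [21].) If $\mathrm{KL}(P_i|P_*)\le\beta$ for $1\le i\le N$, every test between $P_1,\dots,P_N$ has average error probability at least $1-(\beta+\log2)/\log N$.

**(A5)** Let $b,\Phi$ be odd $C^1$ functions whose derivatives have polynomial growth. Assume $\inf\Phi'>0$, and either $b\equiv0$ or $\inf b'>0$. Then (2) has exactly one even solution with moments of all orders ([4], [7]; see Section 2 of [10]).

## 8. PROOFS OF SECTION 2

**Proof of Proposition 1.** By [H3], there is a uniform $x_0\ge1$ such that $\operatorname{sgn}(x)S(x)\le-\lambda|x|^{p-1}/2$ for $|x|\ge x_0$. Hence

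$$\frac{\pi(x)}{\pi(y)}\le e^{-c(x^p-y^p)}\le e^{-cx^{p-1}(x-y)},\qquad x_0\le y\le x,\tag{11}$$

and symmetrically on the negative half-line. As $\pi$ decreases on $[x_0,x_0+1]$, we have $\pi(x_0+1)\le1$, and likewise $\pi(-x_0-1)\le1$. This gives the bound on $\pi$ for $|x|\ge x_0+1$.

All moments of $\pi$ are therefore uniformly bounded, and (2) gives the bound on $S$. Thus $\log\pi$ is uniformly Lipschitz on compact sets. Since a fixed compact interval has mass between $1/2$ and $1$, we get $\pi\asymp1$ on each compact set. $\square$

**Proof of Proposition 2.** Suppose that $\pi$ is $C^n$ and that $\pi^{(k)}/\pi$ has polynomial growth for $k\le n$. Then $S$ is $C^n$, and $S^{(k)}=-\partial_x^kb-\Phi\star\pi^{(k)}$ is $O(\langle x\rangle^\ell)$ for $k\le n$. The relation $\pi'=S\pi$ gives the assumption at order $n+1$. So $\pi$ is smooth, and we may define

$$a_k=\frac1{k!}\sup_x\frac{|S^{(k-1)}(x)|}{\langle x\rangle^\ell},\qquad A_n(t)=\sum_{k=1}^na_kt^k,\qquad J_k=\frac1{k!}\int\langle x\rangle^\ell|\pi^{(k)}(x)|\,dx.$$

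By [H1] and [H2],

$$(k+1)a_{k+1}\le CM^k+MJ_k,\qquad k\ge0.\tag{12}$$

The number $\pi^{(k)}(x)/(k!\,\pi(x))$ is the coefficient of $t^k$ in the formal series $\exp\big(\sum_{i\ge1}S^{(i-1)}(x)t^i/i!\big)$. Therefore, for $t\ge0$,

$$\sum_{k=0}^n\frac{|\pi^{(k)}(x)|}{k!}t^k\le\pi(x)\sum_{j=0}^n\frac{(\langle x\rangle^\ell A_n(t))^j}{j!}.$$

By (3), $\int\langle x\rangle^{\ell(j+1)}\pi\le C_0^{j+1}(j!)^\gamma$ for all $j\ge0$. Fix $N\ge1$ and put $\epsilon=(2C_0N^{\gamma-1})^{-1}$. If $n\le N$ and $A_n(t)\le\epsilon$, we obtain

$$\sum_{k=0}^nJ_kt^k\le C_0\sum_{j=0}^n(C_0\epsilon N^{\gamma-1})^j\le2C_0.\tag{13}$$

If moreover $t\le1/(2M)$, then (12) yields $A_{n+1}'(t)\le C_1$, with $C_1$ independent of $n$ and $N$.

Set $t_N=\min(\epsilon/C_1,1/(2M))$. Starting from $A_0=0$, induction gives $A_n\le\epsilon$ on $[0,t_N]$ for all $n\le N$. By (13),

$$\int|\pi^{(N)}|\le2C_0\,N!\,t_N^{-N}\le(CN^\gamma)^N.$$

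Thus $|\mathcal F\pi(\xi)|\le(CN^\gamma/|\xi|)^N$. Taking $N=\lfloor(|\xi|/(eC))^{1/\gamma}\rfloor$ for large $|\xi|$ proves (4).

Finally, let $\pi=e^{-P}$ with $P$ a polynomial of degree $p$. Young's inequality gives $\operatorname{Re}P(x+iy)\ge c|x|^p-C(1+|y|^p)$. Shifting the contour bounds the left side of (5) by $Ce^{Cy^p-y|\xi|}$ for every $y>0$. It remains to optimize in $y$. $\square$

**Proof of Proposition 3.** The Wasserstein bounds follow from a standard transport argument (see *e.g.* [5]). Let $Y\sim\pi$, and let $\bar Y=\tau(Y)\sim\bar\pi$ with $\tau$ increasing. Then $\tau$ is a $C^1$ diffeomorphism and $w^2:=\mathbb E(Y-\bar Y)^2=\mathcal W_2^2(\pi,\bar\pi)$. Integration by parts gives

$$\mathbb E[S(Y)(Y-\bar Y)]=\mathbb E\tau'(Y)-1,\qquad \mathbb E[\bar S(\bar Y)(\bar Y-Y)]=\mathbb E[1/\tau'(Y)]-1.$$

The boundary terms vanish along suitable sequences, because $\tau\pi$ and $\tau^{-1}\bar\pi$ are integrable. Adding the two identities,

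$$\mathbb E\big[(S(Y)-\bar S(\bar Y))(Y-\bar Y)\big]\ge0.\tag{14}$$

Write $S=(S-\bar S)+\bar S$ in (14) and use $\bar S'\le-\lambda$. This gives $\lambda w^2\le w\sqrt K$.

Next, write $S=\Delta-b(\bar\alpha,\cdot)-\bar\Phi\star\pi$. Let $(Y',\bar Y')$ be an independent copy of $(Y,\bar Y)$, and set $Z=Y-Y'$, $\bar Z=\bar Y-\bar Y'$. As $\bar\Phi$ is odd, (14) implies

$$\mathbb E\big[(b(\bar\alpha,Y)-b(\bar\alpha,\bar Y))(Y-\bar Y)\big]+\tfrac12\mathbb E\big[(\bar\Phi(Z)-\bar\Phi(\bar Z))(Z-\bar Z)\big]\le w\sqrt{\widetilde K}.$$

Both terms on the left are nonnegative. In case (a), the first is at least $\lambda w^2$. In case (b), the second is at least $\lambda\operatorname{Var}(Y-\bar Y)=\lambda w^2$.

Lastly, $(S-\bar S-\Delta)(x)=\mathbb E[\bar\Phi(x-\bar Y)-\bar\Phi(x-Y)]$. The bound on $\bar\Phi'$, (3) and the Cauchy-Schwarz inequality give (6). Hence $|\sqrt K-\sqrt{\widetilde K}|\lesssim w\lesssim\min(\sqrt K,\sqrt{\widetilde K})$. $\square$

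## 9. PROOFS OF SECTION 3

### 9.1. Proofs of Section 3.1

**Proof of Proposition 4.** Let $F$ be the distribution function of $\pi$. We have $\int_{-\infty}^yf_c\pi=\int f(x)\pi(x)(\mathbf 1_{x\le y}-F(y))dx$. By Minkowski's inequality, $v(f)^{1/2}\le\int|f|\,\Gamma^{1/2}$, where

$$\Gamma(x)=\pi^2(x)\Big(\int_{-\infty}^x\frac{F^2}\pi+\int_x^\infty\frac{(1-F)^2}\pi\Big).$$

Proposition 1 and (11) give $1-F\lesssim\pi$ on $\mathbb R_+$, $F\lesssim\pi$ on $\mathbb R_-$, and $\pi(x)|\int_0^x\pi^{-1}|\lesssim\langle x\rangle^{1-p}$. Hence $\Gamma(x)\lesssim\pi(x)\langle x\rangle^{1-p}$, that is,

$$v(f)^{1/2}\lesssim\int|f(x)|\,\big(\pi(x)\langle x\rangle^{1-p}\big)^{1/2}dx.\tag{15}$$

Apply (A2) to $f=\epsilon^{-1}\mathbf 1_{[x,x+\epsilon]}$ and let $\epsilon\to0$. Fatou's lemma gives the first bound in (7).

Since $\widehat\pi_T(x)$ is an average of $L_T$ over $[x-h,x+h]$, and $|\pi'|\lesssim e^{-c|x|^p}$ by (3),

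$$\mathbb E(\widehat\pi_T(x)-\pi(x))^2\le\sup_{|z-x|\le h}\mathbb E(L_T(z)-\pi(x))^2\lesssim(T^{-1}+h^2)e^{-c|x|^p}.\qquad\square$$

**Proof of Theorem 1.** Put $R=(C_2\log T)^{1/p}$ and $\Omega=(C_2\log T)^\gamma$. Let $E$ be spanned by $b_1,\dots,b_d$ and by the $2R$-periodic trigonometric polynomials with frequencies at most $\Omega$. Then $\dim E\lesssim R\Omega$.

By (3), $\|\pi(\cdot-s)\|_\pi\lesssim e^{-c|s|^p}$. The range $|s|>R$ therefore contributes $O(e^{-cR^p})$ to $\delta(E)$.

For $|s|\le R$, the same bound shows that $\pi(\cdot-s)$ is within $O(e^{-cR^p})$ of its periodization $\sum_n\pi(\cdot-s+2Rn)$, in the norm $\|\cdot\|_\pi$. The Fourier coefficient of the latter at frequency $\xi$ has modulus $|\mathcal F\pi(\xi)|/(2R)$, and the frequencies have spacing of order $1/R$. By (4), discarding those above $\Omega$ costs $O(\exp(-c\Omega^{1/\gamma}))$ in the supremum norm.

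Thus $\delta(E)\lesssim1/T$ for $C_2$ large. Since $\gamma+1/p=\max(p+1,\ell+1)/p\le\kappa$, Lemma 1 gives the result.

In the polynomial case, $-\log\pi$ is a polynomial, of degree $p$ by [H3] and (3). By (5) we may take $\Omega=(C_2\log T)^{1-1/p}$, so that $\dim E=O(\log T)$. The last term in Lemma 1 equals $\log T/T$ when $\ell=p-1$. $\square$

### 9.2. Proof of Theorem 2

Take $\Phi_*$ and $\pi_*$ from Lemma 2, let $S_*$ be the drift, and write $\|\cdot\|_*=\|\cdot\|_{\pi_*}$. Constants may depend on these objects, and $T$ is large.

*Step 1: the alternatives.* Let $R=c_1(\log T)^{1/p}$, with $c_1$ so small that $\pi_*\ge T^{-1/8}$ on $[-R,R]$. This is possible by (10). Let $\Xi$ be the set of $\xi\in(0,\log T]$ such that $\sin(\xi x)$ is $2R$-periodic and $|\mathcal F\pi_*(\xi)|\ge T^{-1/16}$.

By Lemma 2, each of the disjoint intervals $[k\omega-\zeta_0,k\omega+\zeta_0]$, $1\le k\le c\log T$, contains at least $cR$ points of $\Xi$. Therefore

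$$D:=\operatorname{card}\Xi\asymp(\log T)^{1+1/p}.$$

To $g=\sum_{\xi\in\Xi}g_\xi\sin(\xi\,\cdot)$, associate

$$\Psi_g=\sum_{\xi\in\Xi}\frac{g_\xi}{\mathcal F\pi_*(\xi)}\sin(\xi\,\cdot).$$

As $\pi_*$ is even, $\Psi_g\star\pi_*=g$. Orthogonality on $[-R,R]$ gives $\|g\|_*^2\ge T^{-1/8}R\sum g_\xi^2$, whence

$$\|\Psi_g\|_{C^m}\le(\log T)^m(D/R)^{1/2}\,T^{1/8}\|g\|_*.\tag{16}$$

Set $\varepsilon^2=c_2D/T$, with $c_2\in(0,1)$ to be chosen. The constants below do not depend on $c_2$. By a volume argument, the ball $\{\|g\|_*\le\varepsilon\}$ of this $D$-dimensional space contains $N\ge2^D$ points $g_i$ at mutual distances at least $\varepsilon/2$.

By (16), $\Psi_i=\Psi_{g_i}$ satisfies $\|\Psi_i\|_{C^m}\le T^{-1/4}$. Hence $\Phi_i=\Phi_*+\Psi_i$ belongs to $\mathcal V(m,\rho)$. Denote its density, drift and law by $\pi_i$, $S_i$ and $\mathbb P_i$.

*Step 2: comparison of the norms.* We have $\widetilde K(\Phi_*,\Phi_i)=\|g_i\|_*^2\le\varepsilon^2$ and $|g_i|\le T^{-1/4}$. Proposition 3 gives

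$$\mathcal W_2(\pi_*,\pi_i)\lesssim\varepsilon,\qquad |S_i(x)-S_*(x)|\lesssim T^{-1/4}\langle x\rangle^\ell.\tag{17}$$

So $\log(\pi_i/\pi_*)$ has oscillation $o(1)$ on $I=[-\log T,\log T]$, uniformly in $i$. Both densities give mass $1-o(1)$ to $I$, hence $1/2\le\pi_i/\pi_*\le2$ on $I$.

Set $\|f\|_I^2=\int_If^2\pi_*$. If $|f|\lesssim\langle x\rangle^\ell$, then $\int_{I^c}f^2(\pi_i+\pi_*)=o(1/T)$ by (3). For such $f$, the quantities $\|f\|_{\pi_i}$, $\|f\|_*$ and $\|f\|_I$ are therefore equivalent, up to an additive $o(\varepsilon)$.

*Step 3: separation and information.* By (17) and the bound on the derivatives of the $\Psi_j$, uniformly on $\mathbb R$,

$$\Psi_j\star\pi_i=g_j+O(T^{-1/4}\varepsilon)\qquad\text{for all }i,j.$$

With Step 2, this gives $\widetilde K(\Phi_i,\Phi_j)\gtrsim\varepsilon^2$ for $i\ne j$, and $\widetilde K(\Phi_i,\Phi_*)\lesssim\varepsilon^2$. Proposition 3 transfers both bounds to $K$. By Step 2 and (A3),

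$$\|S_i-S_j\|_I\gtrsim\varepsilon\quad(i\ne j),\qquad \mathrm{KL}(\mathbb P_i|\mathbb P_*)\lesssim T\varepsilon^2=c_2D.$$

For $c_2$ small, (A4) shows that every test has average error probability at least $1/2$. Apply this to the test that selects the $S_i$ nearest to $\widetilde S$ in $\|\cdot\|_I$. Since $\|\widetilde S-S_i\|_{\pi_i}^2\ge\frac12\|\widetilde S-S_i\|_I^2$, the maximal risk is at least $c\varepsilon^2$. $\square$

### 9.3. Proofs of Section 3.3

**Proof of Theorem 3.** (1) Set $\varrho=L_T-\pi$ and $y=\log((L_T+1/T)/\pi)$. We use (8), the identity $\int D_sL_T=0$, and $\int fD_sg=-\int gD_sf$. At the true $\alpha$,

$$H_T(\alpha,s)=\int D_sL_T\,(y-W\star\pi)=\int\psi_s\varrho+\int D_s\pi\,\Big(y-\frac\varrho\pi\Big)+\int yD_s\varrho.\tag{18}$$

Fix $x$. Put $t=1/(T\pi(x))$ and $z=e^{y(x)}=1+\varrho(x)/\pi(x)+t$. We claim that

$$\mathbb E\Big|y-\frac\varrho\pi\Big|(x)+\mathbb Ey^2(x)\lesssim(\log T)^2\,t^{3/4}.\tag{19}$$

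Since $z\ge t\ge c/T$, we have

$$|\log z|\lesssim|z-1|\log T,\qquad |\log z-z+1|\lesssim(z-1)^2\log T.$$

If $t\le1$, then $\mathbb E(z-1)^2\lesssim t$ by (7), and (19) follows. If $t>1$, then $z>1$ and $y+y^2\lesssim z^{3/4}$. In that case (19) follows from $\mathbb Ez=1+t$, Jensen's inequality and $\mathbb E|\varrho/\pi|\le2$.

Because $\ell<p$, (3) implies $\pi(x\pm s)\lesssim\pi(x)^{7/8}$ uniformly in $s\in[0,1]$. By (19), (7) and the Cauchy-Schwarz inequality, the last two terms of (18) have $\mathbb L^1$ norms bounded, up to constants, by

$$(\log T)^2\,T^{-3/4}\int\pi^{1/8}\qquad\text{and}\qquad(\log T)\,T^{-7/8}\int\pi^{1/16}.$$

Both are $o(T^{-1/2})$, uniformly in $s$.

Moreover, $|\psi_s|\lesssim\pi^{-1/8}$, and $\int\psi_s\pi=0$ by (8). The first term of (18) thus equals $T^{-1}\int_0^T\psi_s(X_t)dt$. By (7), its $\mathbb L^1$ norm is $O(T^{-1/2})$ uniformly in $s$.

The function $H_T(\cdot,s)$ is affine, with gradient $\widehat u(s)=(\int V_jD_sL_T)_{j\le d}$. By (7),

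$$\sup_{s\le1}|\widehat u(s)-u(s)|\lesssim\int\langle x\rangle^\ell|\varrho|=o_P(1).$$

Under [S], with probability tending to one,

$$\sqrt T(\widetilde\alpha_T-\alpha)=-\sqrt T\Big(\int_0^1\widehat u\widehat u^\top\Big)^{-1}\int_0^1\widehat u(s)H_T(\alpha,s)\,ds=-\frac1{\sqrt T}\int_0^T\psi(X_t)\,dt+o_P(1).$$

As $|\psi|=O(\pi^{-1/8})$, each linear combination of its coordinates lies in $\mathbb L^2(\pi)$ and has finite $v$ by (15). We conclude by (A2) and the Cramér-Wold device.

(2) Choose $z\ne0$ with $\sum z_ju_j=0$ on $[0,1]$. Set $P=\sum z_jb_j$ and $\check\pi(x)=\pi(-x)$. Differentiating in $s$ gives $\mathbb EP(X_0+s)+\mathbb EP(X_0-s)=0$, so the polynomial $P\star\check\pi$ is odd.

Convolution with a probability density having all moments preserves the leading term of a polynomial. It is therefore a degree-preserving bijection on polynomials, and also on odd polynomials if the density is even. Since $\pi\star\check\pi$ is even, there is an odd polynomial $Q$ with $P\star\check\pi=Q\star\pi\star\check\pi$. By injectivity, $P=Q\star\pi$, which is the assertion. $\square$

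**Proof of Corollary 1.** The polynomial $u_j$ has degree at most $2j-1$, and its coefficient of $s^{2j-1}$ is $2\,\mathbb EX_0$. If $\mathbb EX_0\ne0$, the $u_j$ have distinct degrees. Otherwise $u_1\equiv0$. $\square$

## 10. PROOFS OF SECTION 5

**Proof of Lemma 1.** For $g\in C^1$, set $\|g\|_T^2=T^{-1}\int_T^{2T}g^2(X_t)dt$ and

$$\nu(g)=\frac1T\Big(\int_{X_T}^{X_{2T}}g(x)\,dx-\int_T^{2T}(g'+Sg)(X_t)\,dt\Big).$$

This linear form is defined pathwise. Let $\mathcal G_T=\sigma(X_t,t\le T)$. If $g$ is $\mathcal G_T$-measurable, Itô's formula gives $\nu(g)=\sqrt2\,T^{-1}\int_T^{2T}g(X_t)dB_t$.

Put $\varrho=\widehat\pi_T-\pi$. By Fubini's theorem, for $f\in\{\pi,\varrho\}$ and any $\Psi$ with $|\Psi|\le2M\langle\cdot\rangle^\ell$,

$$\nu(\Psi\star f)=\int\Psi(s)\,\nu(f(\cdot-s))\,ds.\tag{20}$$

This identity controls all interactions at once, so no entropy bound is needed.

*Step 1: the error due to $\widehat\pi_T$.* Define

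$$N_1=\int\langle x\rangle^\ell|\varrho|,\qquad N_2^2=\int\langle x\rangle^{2\ell+2}\varrho^2,\qquad U=\frac1T\int_T^{2T}\langle X_t\rangle^{2\ell+2}dt.$$

Then $|\Psi\star\varrho|\lesssim N_1\langle\cdot\rangle^\ell$, and $\mathbb EN_1^2\lesssim\mathbb EN_2^2\lesssim1/T$ by (7). Also $N_1\lesssim1+T^{-1}\int_0^T\langle X_t\rangle^\ell dt$, so that $\mathbb EN_1^4\lesssim1$.

By [H3] and $p\ge2$, the function $f=(1+x^2)^{\ell+1}$ satisfies $f''+Sf'\le C-cf$. Itô's formula then gives $\mathbb E[U|\mathcal G_T]\lesssim1+\langle X_T\rangle^{2\ell+2}/T$. Hence

$$\mathbb E[N_1^2U]\lesssim1/T.\tag{21}$$

Let $Z_1=\int\langle s\rangle^\ell|\nu(\varrho(\cdot-s))|ds$. Use the Cauchy-Schwarz inequality in $s$, the Itô isometry and $\langle s\rangle\le\langle X_t\rangle\langle X_t-s\rangle$. We get

$$\mathbb E[Z_1^2|\mathcal G_T]\lesssim T^{-1}N_2^2\,\mathbb E[U|\mathcal G_T].$$

Taking square roots and then expectations, $\mathbb EZ_1\lesssim(T^{-1}\,\mathbb EN_2^2\;\mathbb EU)^{1/2}\lesssim1/T$.

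*Step 2: the main stochastic term.* Let

$$\Delta=b(\widehat\alpha_T,\cdot)-b(\alpha,\cdot)+(\widehat\Phi_T-\Phi)\star\pi,$$

so that $|\Delta|\lesssim\langle\cdot\rangle^\ell$ and $\|\Delta\|_\pi^2=\widetilde K(\vartheta,\widehat\theta_T)$. Let $\Pi$ be the orthogonal projection of $\mathbb L^2(\pi)$ onto $E$, and $(f_i)$ an orthonormal basis of $E$. Set

$$\chi^2=\sum_i\nu(f_i)^2,\qquad Z_2=\int\langle s\rangle^\ell\big|\nu\big((\mathrm{Id}-\Pi)\pi(\cdot-s)\big)\big|\,ds.$$

By stationarity and the Itô isometry, $\mathbb E\chi^2=2\dim E/T$ and $\mathbb EZ_2\le\sqrt{2/T}\,\delta(E)$. Since $b_1,\dots,b_d\in E$, (20) gives

$$|\nu(\Delta)|\le\chi\|\Delta\|_\pi+2MZ_2.$$

*Step 3: the contrast inequality.* For every $\bar\theta\in\Theta$,

$$\frac2T\Lambda_T(\bar\theta)=2\nu(\widehat S(\bar\theta,\cdot))-\|\widehat S(\bar\theta,\cdot)-S\|_T^2+\|S\|_T^2.$$

We have $\widehat S_T-S=-\Delta-\widehat\Phi_T\star\varrho$ and $\widehat S(\theta,\cdot)-S=-\Phi\star\varrho$. The inequality $\Lambda_T(\widehat\theta_T)\ge\Lambda_T(\theta)$ therefore reads

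$$\|\Delta+\widehat\Phi_T\star\varrho\|_T^2\le\|\Phi\star\varrho\|_T^2-2\nu(\Delta)-2\nu\big((\widehat\Phi_T-\Phi)\star\varrho\big).$$

By (20) and Steps 1 and 2,

$$\|\Delta\|_T^2\lesssim N_1^2U+Z_1+Z_2+\chi\|\Delta\|_\pi.\tag{22}$$

*Step 4: from $\|\cdot\|_T$ to $\|\cdot\|_\pi$.* Let $L$ be the occupation density of the path on $[T,2T]$, which has the law of $L_T$. Then

$$\|\Delta\|_\pi^2\le2\|\Delta\|_T^2+CZ_3,\qquad Z_3=\int\langle x\rangle^{2\ell}(\pi-2L)_+\,dx.\tag{23}$$

Observe that $(\pi-2L)_+\le\min\big(\pi,(\pi-L)^2/\pi\big)$. Take $R=(C\log T)^{1/p}$ with $C$ large. By (7) and (3),

$$\mathbb EZ_3\lesssim\frac1T\int_{|x|\le R}\langle x\rangle^{2\ell+1-p}dx+\int_{|x|>R}\langle x\rangle^{2\ell}\pi\lesssim\frac{(\log T)^{(2\ell-p+2)/p}}T.$$

Combining (22) and (23) and absorbing the term $\chi\|\Delta\|_\pi$, we get

$$\|\Delta\|_\pi^2\lesssim N_1^2U+Z_1+Z_2+Z_3+\chi^2.$$

Finally, $\|\widehat S_T-S\|_\pi^2\lesssim\|\Delta\|_\pi^2+N_1^2$. Taking expectations and using (21) ends the proof. $\square$

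**Proof of Lemma 2.** We choose the density first and then solve (2) for the interaction. This requires dividing by $\mathcal F\pi_*$ at all multiples of $\omega$. To rule out cancellations, we arrange for one term to dominate the series that gives $\mathcal F\pi_*$, in the spirit of the maximum term method for entire functions.

*Step 1: choice of $\omega$ and $r$.* Let $\pi_0=\pi_{\Phi_0}$ and $f=\mathcal F\pi_0$. As $-\log\pi_0$ is an even polynomial of degree $p$, $f$ is real, even and analytic, and it satisfies (5).

Fix $1<q<p/(p-1)$ and define $\delta>0$ by $2^{q-1}=1+2\delta$. The continuous function $\xi\mapsto|f(\xi)|^{1/\xi^q}$ tends to $0$ at infinity and does not vanish identically on any half-line. So there are arbitrarily large $\omega$ at which it is positive and attains its maximum over $[\omega,\infty)$. For such $\omega$, set

$$\eta=|f(\omega)|,\qquad r=\eta^{1+\delta}.$$

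Then $0<\eta\le e^{-\omega}$ when $\omega$ is large, and

$$|f(j\omega)|\le\eta^{j^q}\le\eta^{(1+2\delta)j}=r^j\eta^{\delta j},\qquad j\ge2.\tag{24}$$

In Steps 2 and 3, $\omega$ tends to infinity along these values.

*Step 2: the Fourier transform at the multiples of $\omega$.* Let $a=m+3$ and define $\pi_*$ by (10). Then $Z\to1$ and $\pi_*/\pi_0\to1$ uniformly. With $c_n=\binom{n+a-1}{a-1}$,

$$|1-re^{i\omega x}|^{-2a}=\sum_{k\in\mathbb Z}d_ke^{ik\omega x},\qquad d_k=\sum_{n\ge0}c_nc_{n+|k|}\,r^{2n+|k|}.$$

As $1\le c_{n+1}/c_n\le a$, we have $rd_k\le d_{k+1}\le ard_k$ for $k\ge0$. Once $ar\le1$, it follows that $d_k$ is nonincreasing in $|k|$ and that

$$d_i\le r^{-|i-k|}d_k\qquad\text{for all }i,k\in\mathbb Z.\tag{25}$$

Now,

$$Z\,\mathcal F\pi_*(k\omega+\zeta)=\sum_{j\in\mathbb Z}d_{k-j}\,f(j\omega+\zeta).\tag{26}$$

Take $\zeta=0$ and $k\ge1$, and split the sum into three parts.

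- The term $j=1$ has modulus $\eta d_{k-1}$.
- By (24) and (25), the terms $j\ge2$ contribute at most $rd_{k-1}\sum_{j\ge2}\eta^{\delta j}\le rd_{k-1}$.
- For $j\le0$, $d_{k-j}\le d_k\le ard_{k-1}$. Since $\sum_{j\le0}|f(j\omega)|\le2$, these terms contribute at most $2ard_{k-1}$.

As $r=o(\eta)$, we obtain for large $\omega$, simultaneously for all $k\ge1$,

$$|\mathcal F\pi_*(k\omega)|\ge\tfrac12\eta\,d_{k-1}\ge\tfrac12\eta\,c_{k-1}r^{k-1}.\tag{27}$$

*Step 3: the interaction.* From (10),

$$\frac{\pi_*'}{\pi_*}=-b-\Phi_0\star\pi_0-2a\omega\sum_{k\ge1}r^k\sin(k\omega x).\tag{28}$$

Define

$$\phi(x)=2a\omega\sum_{k\ge1}\frac{r^k}{\mathcal F\pi_*(k\omega)}\sin(k\omega x).$$

By (27), the $k$-th coefficient has modulus at most $4a\omega\eta^\delta/c_{k-1}$, and $c_{k-1}\ge k^{m+2}/(a-1)!$. Hence $\phi$ is $C^m$ and $\|\phi\|_{C^m}=O(\omega^{m+1}\eta^\delta)\to0$. Since $\pi_*$ is even, the last term of (28) equals $-\phi\star\pi_*$.

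Next, $\Phi_0\star(\pi_0-\pi_*)$ is an odd polynomial of degree less than $\deg\Phi_0$, whose coefficients tend to $0$. On such polynomials, convolution with $\pi_*$ is a triangular map with unit diagonal and bounded entries. So there is an odd polynomial $Q$ of degree less than $\deg\Phi_0$, with coefficients tending to $0$, such that

$$(\Phi_0+Q)\star\pi_*=\Phi_0\star\pi_0.$$

With $\Phi_*=\Phi_0+Q+\phi$, (28) becomes $\pi_*'/\pi_*=-b-\Phi_*\star\pi_*$. We now fix $\omega>2$ large enough that $\Phi_*\in\mathcal V(m,\rho/2)$. By (A5), $\pi_*$ is its even invariant density.

*Step 4: neighbouring frequencies.* By (25), the derivative of (26) with respect to $\zeta\in[-1,1]$ is bounded by

$$d_{k-1}\sum_{j\in\mathbb Z}r^{-|j-1|}\sup_{|\zeta|\le1}|f'(j\omega+\zeta)|.$$

The series converges by (5) and does not depend on $k$. In view of (27), there is $\zeta_0\in(0,1)$ such that, for all $k\ge1$ and $|\zeta|\le\zeta_0$,

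$$|\mathcal F\pi_*(k\omega+\zeta)|\ge\eta\,d_{k-1}/4\ge r^k/4.\qquad\square$$
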